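# Pool Depletion in Uncertainty Sampling with Class Means: Learning Curves and a Lower Bound for Two Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penzel, Reimers, Brust and Denzler analyze uncertainty sampling for the threshold halfway between two class means when queries can be generated freely. They claim that their findings carry over to large finite pools. We determine how far this holds for two equally likely Gaussians of equal variance on the line. With $m$ initial examples per class, $t$ queries and a pool of size $T$, we consider the limit $m/t\to0$, $t/T\to s<1$. The claim is correct if $t\sqrt m/T\to0$, and the scale $T/\sqrt m$ is sharp. For fixed $m$ we find the limiting learning curve, which reaches the optimal boundary at an explicit random fraction of the pool. For $m\to\infty$ and $t\sqrt m/T\to\infty$ we prove a central limit theorem with an explicit variance. If the mixture is bimodal, this variance can increase with the number of labels. Throughout the limit considered, the mean squared error exceeds that of random sampling, by an unbounded factor if $s=0$.

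**Keywords:** Uncertainty sampling · Finite pools · Lower bounds · Active learning

## 1 Introduction

When labels are expensive, a learner may try to save some by choosing which examples to annotate. Uncertainty sampling [4] chooses the example on which the current classifier is least confident. The resulting training set is biased, and it is not obvious whether the bias helps.

Penzel *et al.* [8] study this question for a classifier on the line whose boundary is the midpoint of the two class means. Their learner generates each query exactly at its current boundary. They prove that the boundary converges and show that the limit can be wrong when the classes overlap. In practice, queries come from a finite pool, where their nested-interval argument breaks down. They claim, with support from simulations, that the behavior persists if the budget is small relative to the pool. They also note that labeling the entire pool amounts to random sampling. What happens between these extremes is left open.

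We investigate this range for two equally likely Gaussians with a common variance, the distribution the classifier is designed for. Let $m$ be the number of initial examples per class, $t$ the budget and $T$ the pool size. All results assume $m/t\to0$ and $t/T\to s<1$.

Our main contribution is a description of how the pool changes the estimator. For $t\ll T/\sqrt m$, the boundary has the same limit law as with generated queries. Larger budgets use up all pool points in an interval, and the boundary is then governed by the growth of this interval. For fixed $m$, the interval grows on one side only until it is centered at the optimal boundary, which removes the inconsistency. For $m\to\infty$ and $t\gg T/\sqrt m$, we compute the asymptotic variance exactly. Its order is $1/(m+t^3/T^2)$, whereas random sampling achieves $1/t$.

These results give a lower bound: under the assumptions above, no choice of the three sizes lets uncertainty sampling match random sampling. They also give a correctly specified example in which additional labels make the estimator worse.

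Section 3 introduces the model and Sect. 4 proves the limit theorems. Section 5 derives the lower bound and the example.

## 2 Related Work

The closest work is that of Penzel *et al.* [8]. We take from it the model, the convergence theorem for generated queries, and the recursion for the distance between the class means, which we extend to pools.

Mussmann and Liang [6] show for logistic regression that the data efficiency of uncertainty sampling is of the order of the inverse limiting error, under regularity and factorization assumptions. Țifrea *et al.* [12] prove that margin sampling can lose to random sampling in high dimensions. They also observe that an abundance of unlabeled points near the boundary widens the gap. Both analyses concern two-stage variants that select all queries from one initial classifier. Cui and Lu [1] obtain sharp high-dimensional asymptotics for pool-based selection with iterated risk minimization. In contrast, we refit after every query, and our lower bound holds in dimension one. It concerns class means and does not contradict the gains for logistic regression in [6].

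Other authors view uncertainty sampling as a stochastic gradient method and study its objective or its convergence [5,7,9]. Our effects arise instead from the exhaustion of points near the boundary. Schohn and Cohn [10] observed empirically that an actively selected subset can outperform the full data set. Section 5.3 proves a related non-monotonicity for class means.

Sharma [11] and Wang and Dughmi [14] compare the label complexities achievable with pools and with synthesized queries. We compare the two forms of access for one fixed algorithm, at the level of limit distributions. We are not aware of earlier limit theorems for the pool version of the system in [8].

## 3 Problem Setting

After an affine change of coordinates, class $y\in\{-1,+1\}$ has density $\varphi(x-y\mu)$, where $\varphi$ is the standard normal density and $\mu>0$ is fixed. Put $\lambda=\mu^2$. The optimal boundary is $0$, and $\mathbb E[Y\mid X=x]=\tanh\mu x$. Let $p$ be the mixture density and $P(J)=\int_Jp$. We have $p(0)=\varphi(\mu)$ and $p''(0)=(\lambda-1)p(0)$. The mixture is bimodal exactly when $\lambda>1$.

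The learner starts with $m\ge1$ independent examples from each class. After the queries $(x_1,y_1),\dots,(x_k,y_k)$, the classes contain $n_k^\pm$ examples with means $\hat\mu_k^\pm$. We write

$$n_k=2m+k,\qquad M_k=\frac{\hat\mu_k^++\hat\mu_k^-}2,\qquad \epsilon_k=\hat\mu_k^+-\hat\mu_k^-,\qquad q_k=\frac{n_k^+-n_k^-}{n_k}.$$

In the *pool system*, there are $T$ further independent draws $(X_i,Y_i)$ from the mixture, and $x_{k+1}$ is the unqueried $X_i$ closest to the boundary $M_k$. In the *generating system*, the query is the boundary itself, and its label is drawn from the posterior. We denote the boundaries of that system by $\tilde M_k$. By [8, Theorem 1], they converge to a limit $Z$ lying between the two initial means.

We let $T\to\infty$, with $m$ and $t$ depending on $T$, and always assume

$$m/t\to0,\qquad t/T\to s\in[0,1).\tag{1}$$

Set $\theta=t\sqrt m/T$. Define $h_u$ by $P([-h_u,h_u])=u$ and put $h=h_{t/T}$, so that $h\asymp t/T$. Let $\gamma$ and $v$ be the mean and variance of $\mathcal N(\mu,1)$ conditioned on $[-h,h]$. If $s=0$, then

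$$h\sim\frac{t}{2\varphi(\mu)T},\qquad v\sim\frac{h^2}3,\qquad \gamma=O(h^2).\tag{2}$$

Finally, let $d_k=x_k-M_{k-1}$, let $\nu_k=n_k^{y_k}$, and write $\Delta a_k=a_k-a_{k-1}$.

**Claim.** In both systems, for every real $c$,

$$\Delta M_k=\frac{2d_k-y_k\epsilon_{k-1}}{4\nu_k},\qquad \epsilon_k=\Big(1-\frac1{2\nu_k}\Big)\epsilon_{k-1}+\frac{y_kd_k}{\nu_k},\tag{3}$$

$$n_k(M_k-c)=2m(M_0-c)+\sum_{j\le k}(x_j-c)-\frac{\epsilon_k}2\sum_{j\le k}y_j,\tag{4}$$

$$\frac{n_k\epsilon_k}2=m\epsilon_0+\sum_{j\le k}y_j(x_j-M_k).\tag{5}$$

*Proof.* We have $\hat\mu_k^\pm=M_k\pm\epsilon_k/2$. Query $k$ changes the mean of its class by $(d_k-y_k\epsilon_{k-1}/2)/\nu_k$, which gives (3). Summing $x-c$ over all labeled examples gives (4), and summing $y(x-M_k)$ gives (5). □

We abbreviate "with probability tending to one" by whp and use three standard facts.

**(F1)** If $U$ is a deterministic interval and $|f|\le b$ on $U\times\{\pm1\}$, then

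$$\mathbb E\sup_{J\subseteq U}\Big|\sum_{X_i\in J}f(X_i,Y_i)-T\,\mathbb E[f(X,Y)1_{X\in J}]\Big|\le Cb\sqrt{TP(U)}.$$

The supremum is over intervals and $C$ is universal. This is the maximal inequality for VC classes [13, Theorem 2.14.1].

**(F2)** For each compact interval there is a $C$ such that whp, for all $k\ge1$, every subinterval of length $C(k+\log T)/T$ contains at least $k$ pool points. This follows from the Chernoff bound and a union bound over endpoints in $T^{-1}\mathbb Z$.

**(F3)** Let $\mathcal F_k$ be generated by the initial examples, all pool positions and $y_1,\dots,y_k$. Then $Q_k=\sum_{j\le k}(y_j-\tanh\mu x_j)$ is a martingale with bounded increments. Doob's inequality gives $\max_{k\le t}|Q_k|=O_P(\sqrt t)$. Applied on dyadic ranges of $n_k$, it gives $\max_k|Q_k|/n_k=O_P(m^{-1/2})$.

We also use the diagonal principle: a statement that holds whp for each fixed $\delta>0$ holds whp along some deterministic sequence $\delta\to0$.

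## 4 Theoretical Investigation of the Pool System

In this section, $m$ is either constant or tends to infinity. Fix $K\ge\max(\mu,h_s)+2$. We work on the event that both initial means lie in $[-K+1,K-1]$. This event holds whp if $m\to\infty$. For constant $m$, its probability tends to one as $K\to\infty$. It therefore suffices to prove our limit statements on this event.

Let $\tau$ be the largest $k\le t$ such that $|x_j|\le K$ for all $j\le k$. Up to time $\tau$, both class means lie in $[-K,K]$. We will see that $\tau=t$ whp. Constants may depend on $\mu$, $s$ and $K$.

### 4.1 Bounds on the Motion of the Boundary

Let $\Pi_k=\prod_{j\le k}(1-1/(2\nu_j))$.

**Lemma 1.** *Whp, $|d_{k+1}|\le C(k+\log T)/T$ for all $k\le\tau$. Uniformly in $1\le k\le\tau$, we have $n_k/n_k^\pm=O_P(1)$, $\Pi_k=O_P(m/n_k)$, and*

$$\Delta M_k=-\frac{y_k\Pi_{k-1}\epsilon_0}{4\nu_k}+O_P\Big(\frac{k+\log T}{Tn_k}\Big).\tag{6}$$

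*If $m\to\infty$, these bounds hold whp with deterministic constants.*

*Proof.* Since $s<1$, some fixed compact interval contains more than $t$ pool points whp. Thus $d_{k+1}$ is bounded, and (F2) gives the first statement.

Up to time $\tau$, each label has conditional probability at least some $\eta>0$. Hence $n_k^\pm-m$ dominates a sum of $k$ independent Bernoulli($\eta$) variables. By the strong law, this sum is at least $\eta k/2-O_P(1)$ uniformly in $k$. Together with $n_k^\pm\ge m$, this bounds $n_k/n_k^\pm$. If $m\to\infty$, the $O_P(1)$ term is at most $m/2$ whp, so the constant is deterministic.

The inequalities $\frac{a-1}a\le(1-\frac1{2a})^2\le\frac a{a+1}$ telescope within each class. For $j\le k$ they give

$$1\le\frac{\Pi_k}{\Pi_j}\sqrt{\frac{n_k^+n_k^-}{n_j^+n_j^-}}\le1+\frac1m.\tag{7}$$

So $\Pi_k/\Pi_j=O_P(n_j/n_k)$. Solving the second recursion in (3) yields

$$\epsilon_k=\Pi_k\epsilon_0+\sum_{j\le k}\frac{\Pi_k}{\Pi_j}\frac{y_jd_j}{\nu_j}=\Pi_k\epsilon_0+O_P\Big(\frac{k+\log T}T\Big).$$

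Inserting this in the first recursion proves (6). □

For constant $m$, we couple the two systems. They share their initial examples, and their $k$-th labels are drawn using the same uniform random variable. This preserves the law of each system.

**Lemma 2.** *Let $m$ be constant. There is a sequence $j_0\to\infty$ with $j_0\le\log T$ and $j_0=o(t)$ that has the following property. If $j_0\le k_1\le t$ and $k_1=o(T)$, then $\tau\ge k_1$ whp, and both $M_k$ and $x_{k+1}$ equal $Z+o_P(1)$ uniformly in $j_0\le k\le k_1$.*

*Proof.* For fixed $j$, induction, (F2) and continuity of the posterior show that the first $j$ labels of the two systems agree whp. Their queries and boundaries up to that time differ by $o_P(1)$. The same then holds up to a sufficiently slowly growing $j_0$. In particular, $\tau\ge j_0$ whp and $M_{j_0}=Z+o_P(1)$.

For $j_0\le k\le\min(k_1,\tau)$, summing (6) gives

$$|M_k-M_{j_0}|=O_P\Big(\frac1{j_0}+\frac{k_1+\log^2T}T\Big)=o_P(1).$$

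Also $d_{k+1}=o_P(1)$. Since $|Z|\le K-1$, whp none of these queries leaves $[-K,K]$. □

**Lemma 3.** *Let $m\to\infty$. Whp, for all $1\le k\le\tau$,*

$$\Delta M_k=-\frac{m\epsilon_0}{n_k}\Delta q_k+e_k,\qquad |e_k|\le C\Big(\frac{1+mq_k^2}{n_k^2}+\frac{k+\log T}{Tn_k}\Big).\tag{8}$$

*Uniformly in $k\le\tau$,*

$$|M_k|+|q_k|+|x_{k+1}|\le O_P(m^{-1/2})+Ck/T.\tag{9}$$

*In particular, $\tau=t$ whp if $s=0$.*

*Proof.* By Lemma 1, $|q_k|$ is bounded away from one whp. Equation (7) and the relation $n_{k-1}\Delta q_k=y_k-q_k$ give

$$\Pi_{k-1}=\frac{2m\,(1+O(1/m))}{n_k\sqrt{1-q_k^2}},\qquad \frac{y_k}{\nu_k}=\frac{2n_{k-1}\Delta q_k}{n_k(1-q_k^2)}.$$

Since $|\Delta q_k|\le2/n_k$, Eq. (6) becomes (8). Summation by parts, with $q_0=0$ and $q_j^2\le|q_j|$, yields

$$|M_k|\le|M_0|+C\Big(\frac1m+\frac{k+\log^2T}T+\frac m{n_k}|q_k|+\sum_{j\le k}\frac m{n_j^2}|q_j|\Big).$$

From $n_kq_k=Q_k+\sum_{j\le k}\tanh\mu x_j$ we also obtain

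$$|q_k|\le\frac{|Q_k|}{n_k}+\frac\mu{n_k}\sum_{j<k}|M_j|+C\,\frac{k+\log T}T.\tag{10}$$

Now $M_0\sim\mathcal N(0,1/(2m))$ and $\log^2T/T=o(m^{-1/2})$. We insert (10), use (F3) and exchange the order of summation. This gives

$$|M_k|\le O_P(m^{-1/2})+\frac{Ck}T+C\sum_{j<k}\frac m{n_j^2}|M_j|.$$

As $\sum_{j\ge0}m/n_j^2\le1$, Gronwall's inequality proves (9) for $M_k$. Equation (10) and Lemma 1 handle the other two terms. □

### 4.2 Small Budgets

We can now confirm the claim of [8] for $\theta\to0$. Define

$$g(\rho)=\frac{1-e^{-\rho}}\rho,\qquad b(\rho)=\rho g'(\rho)=1-g(\rho)-\rho g(\rho),$$

$$V_0=g(\lambda)^2+\frac1{\lambda^2}\int_0^\lambda b(\rho)^2\,d\rho=\Big(1-\frac1\lambda\Big)g(\lambda)^2+\frac{1-e^{-2\lambda}}{2\lambda^2}.$$

The last equality follows from $b^2=e^{-2\rho}-(\rho g^2)'$.

**Theorem 1.** *Assume (1).*

*(a) If $m$ is constant and $\theta\to0$, then $M_t\to Z$ in probability.*

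*(b) If $m\to\infty$ and $\theta\to0$, then $\sqrt{2m}\,M_t$ and $\sqrt{2m}\,\tilde M_t$ both converge in law to $\mathcal N(0,V_0)$.*

*(c) If $m\to\infty$ and $\theta$ is bounded, then $|\sqrt{2m}\,M_t-G_T|\le C\theta+o_P(1)$, where $C$ is deterministic and $G_T$ converges in law to $\mathcal N(0,V_0)$.*

*Proof.* Part (a) is Lemma 2 with $k_1=t$.

In (c) we have $s=0$, so $\tau=t$ whp. By (9), $M_k$, $q_k$ and $x_k$ are uniformly $O_P(m^{-1/2})$. We form a combination of $M_k$ and $q_k$ in which the drift cancels:

$$\rho_k=\frac{\mu m\epsilon_0}{n_k},\qquad W_k=g(\rho_k)M_k+\frac{1-g(\rho_k)}\mu\,q_k.$$

We have $g(\rho_k)-g(\rho_{k-1})=-b(\rho_k)/n_k+O(n_k^{-2})$ and $\Delta q_k=(y_k-q_{k-1})/n_k$. Hence (8) gives

$$\begin{aligned}\Delta W_k&=\frac{b(\rho_k)}\mu\Delta q_k-\frac{b(\rho_k)}{n_k}\Big(M_{k-1}-\frac{q_{k-1}}\mu\Big)+O(|e_k|+n_k^{-2})\\&=\frac{b(\rho_k)}{\mu n_k}(y_k-\mu M_{k-1})+O(|e_k|+n_k^{-2}).\end{aligned}$$

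Moreover, $y_k-\mu M_{k-1}=\Delta Q_k+O(|d_k|+|M_{k-1}|^3)$. The weights $|b(\rho_k)|/n_k=O(m/n_k^2)$ have a bounded sum. Since $m/t\to0$, we also have $W_t-M_t=o_P(m^{-1/2})$. Therefore $M_t$ differs by at most $Ct/T+o_P(m^{-1/2})$ from

$$\frac{G_T}{\sqrt{2m}}:=g(\rho_0)M_0+\sum_{k\le t}\frac{b(\rho_k)}{\mu n_k}\Delta Q_k.$$

After multiplication by $\sqrt{2m}$, the martingale increments are $O(m^{-1/2})$. As $\epsilon_0\to2\mu$ in probability, the sum of their conditional variances converges in probability to

$$\frac1\lambda\int_1^\infty b(\lambda/u)^2\,\frac{du}{u^2}=\frac1{\lambda^2}\int_0^\lambda b(\rho)^2\,d\rho.$$

A martingale with uniformly vanishing increments whose total conditional variance tends to a constant is asymptotically normal with that variance [3, Corollary 3.1]. We apply this conditionally on $\mathcal F_0$. Since $\sqrt{2m}M_0$ is $\mathcal F_0$-measurable and standard normal, and $\rho_0\to\lambda$, part (c) follows.

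This implies (b) for the pool system. For the generating system, the proofs of Lemmas 1 and 3 and the argument above apply with $d_k=0$ and all terms containing $T$ deleted. □

### 4.3 The Depleted Interval

We now turn to the large-budget regime:

$$m\text{ is constant and }s>0,\qquad\text{or}\qquad m\to\infty\text{ and }\theta\to\infty.\tag{11}$$

In the first case, let $z=Z$ and take $j_0$ from Lemma 2. In the second, let $z=0$ and $j_0=0$, and note that $m^{-1/2}=o(h)$. In both cases, $\log T/T=o(h)$.

Let $I_k=[L_k,R_k]$ be the convex hull of $\{x_j:j_0<j\le k\}$, with center $c_k$. Lemmas 1–3 have two immediate consequences:

- For every $k_1>j_0$ with $k_1=o(t)$, we have $\tau\ge k_1$ whp, and $I_{k_1}$ lies within $o_P(h)$ of $z$.
- For a suitable deterministic interval $U=[-Ch,Ch]$, whp all queries up to time $\tau+1$ lie in its middle half.

Since $TP(U)=O(t)$, the errors in (F1) on $U$ are $O_P(\sqrt t)$ times the bound on $f$.

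The population counterpart of the estimator on an interval $J$ is

$$\Psi(J)=\tfrac12\,\mathbb E[X\mid Y=1,X\in J]+\tfrac12\,\mathbb E[X\mid Y=-1,X\in J].$$

We first show that the queries fill $I_k$ almost completely.

**Lemma 4.** *Assume (11). There is a $k_1=o(t)$ such that whp, for all $k_1\le k\le\tau$:*

*(i) $M_k\in I_k$, and all unqueried pool points of $I_k$ lie in $I_{k_1}$.*

*(ii) $x_{k+1}$ is within $C\log T/T$ of $I_k$.*

*(iii) $R_{k+1}>R_k$ implies $M_k\ge c_k-C\log T/T$, and $L_{k+1}<L_k$ implies $M_k\le c_k+C\log T/T$.*

*Uniformly in $j_0<k\le\tau$, the first $k$ queries and the pool points of $I_k$ differ by $o_P(t)$ points, and $P(I_k)=k/T+o_P(h)$. For each $\delta>0$, we have $M_k=\Psi(I_k)+o_P(h)$ uniformly in $\delta t\le k\le\tau$.*

*Proof.* Fix $\delta>0$ and let $\delta t\le k\le\tau$. Let $\bar x_k^\pm$ be the class means of the queries $x_j$ with $j_0<j\le k$. By Lemma 1, each averages at least $t/O_P(1)$ points. We claim that

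$$M_k=\tfrac12(\bar x_k^++\bar x_k^-)+o_P(h).\tag{12}$$

If $s>0$, this holds because only $o(t)$ examples are omitted and their class means are bounded. If $s=0$, the difference is

$$\frac12\sum_\pm\frac m{n_k^\pm}\Big(M_0\pm\frac{\epsilon_0}2-\bar x_k^\pm\Big)=O_P\Big(\frac mt\Big)\big(|M_0|+|q_k|+h\big),$$

which is $o_P(h)$ by (9).

By (F1), any interval of length $\alpha h$ in $U$ contains at most $C\alpha t+o_P(t)$ pool points. For small $\alpha$, with probability as close to one as we wish, at least half of the points in each average are therefore below $R_k-\alpha h$. Then $\bar x_k^\pm\le R_k-\alpha h/2$. The same argument applies at $L_k$. By (12), whp $M_k\in I_k$ throughout the range. The diagonal principle extends this to $k\ge k_1$ for some $k_1=o(t)$ with $k_1>j_0$.

If $M_k\in I_k$, the next query either lies in $I_k$ or is the first unqueried point on one side of it. Thus no new unqueried point enters the hull, which proves (i). By (F2) and $j_0\le\log T$, the first unqueried points on both sides are within $C\log T/T$ of $I_k$. This gives (ii). Comparing their distances to $M_k$ gives (iii).

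The interval $I_{k_1}$ has length $o_P(h)$, so it contains $o_P(t)$ pool points. Hence the queries and the pool points of $I_k$ differ by $o_P(t)$ points, all in $U$. The remaining statements follow from (F1) and (12). □

Next we locate the interval. For $z\ge0$ and $u\in(0,1)$, let $I(z,u)$ be the unique interval of the form

$$I(z,u)=[a,\max(z,-a)],\qquad a<z,\qquad P(I(z,u))=u.$$

For $z<0$, put $I(z,u)=-I(-z,u)$. As $u$ increases, this interval grows from $z$ in the direction of the origin until it is symmetric. Afterwards it equals $[-h_u,h_u]$.

**Lemma 5.** *Assume (11). Then $\tau=t$ whp. Uniformly in $j_0<k\le t$, the endpoints of $I_k$ are within $o_P(h)$ of those of $I(z,k/T)$.*

*Proof.* The main step is to show, for each $\delta>0$ and uniformly in $\delta t\le k\le\tau$, that

$$R_{k+1}>R_k\ \Longrightarrow\ c_k\le o_P(h),\qquad L_{k+1}<L_k\ \Longrightarrow\ c_k\ge-o_P(h).\tag{13}$$

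By symmetry, we prove only the first implication.

**Case 1: $s>0$.** Let $A_r(a)$ be the mean of $\mathcal N(a,1)$ conditioned on $[-r,r]$. This function is odd. It is strictly increasing because its derivative is the conditional variance. Hence

$$\Psi([c-r,c+r])-c=\tfrac12\big(A_r(\mu-c)-A_r(\mu+c)\big)$$

is negative for $c>0$ and continuous in $(c,r)$. By Lemma 4, the length of $I_k$ is bounded below whp, and a move of $R_k$ forces $\Psi(I_k)-c_k\ge-o_P(1)$. Compactness gives (13).

**Case 2: $s=0$.** Now $m\to\infty$, and the densities are asymptotically constant on $U$. Lemma 4 only gives $M_k=c_k+o_P(h)$, so we need a finer expansion. Put

$$N=2m+tv.$$

Then $N\asymp m+th^2$, $N\to\infty$ and $N=o(t)$.

Let $J$ be either $I_k$ or, at a step with $R_{k+1}>R_k$, the open interval centered at $M_k$ with right endpoint $x_{k+1}$. Write $c$ for its center and $r$ for its radius, and set $B=kr^2/3$. For both choices, the endpoints of $J$ are within $o_P(h)$ of those of $I_k$. Thus $r\asymp h$ whp, and $k=2rTp(0)(1+o_P(1))$.

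We first compute $\epsilon_k$. Replacing $y_j$ by $\tanh\mu x_j$ in (5) changes the sum by $\sum_{j\le k}x_j\Delta Q_j-M_kQ_k$. By Doob's inequality, this is $O_P(h\sqrt t)=o_P(N)$. Lemma 4 and (F1) give

$$\sum_{j\le k}(x_j-M_k)\tanh\mu x_j=\mu B+o_P(th^2).$$

Consequently,

$$\frac{\epsilon_k}2=\frac{\mu(2m+B)}k+o_P(N/t)=o_P(1).\tag{14}$$

Next, consider $\int_{-r}^ru\,p(c+u)\,du$ and $\int_{c-r}^{c+r}p(x)\tanh\mu x\,dx$. Both vanish at $c=0$. For $c=O(h)$, their derivatives in $c$ are $\frac23r^3(p''(0)+o(1))$ and $2r\mu p(0)(1+o(1))$. By (F1),

$$\sum_{X_i\in J}(X_i-c)=c\big((\lambda-1)B+o_P(N)\big)+\xi(J),$$

$$\sum_{X_i\in J}\tanh\mu X_i=\mu kc\,(1+o_P(1))+O_P(h\sqrt t).$$

Here $\xi(J)=\sum_{X_i\in J}(X_i-c)-T\int_J(x-c)p(x)\,dx$, which is uniformly $O_P(h\sqrt t)$.

Suppose that every pool point of $J$ has been queried by time $k$. In (4), write $\sum y_j=Q_k+\sum\tanh\mu x_j$ and insert the last three displays. Since $\epsilon_k\cdot O_P(\sqrt t)=O_P(N/\sqrt t)=o_P(\sqrt N)$, we obtain

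$$\begin{aligned}n_k(M_k-c)={}&2mM_0+\xi(J)-c\big(2m(1+\lambda)+B+o_P(N)\big)+o_P(\sqrt N)\\&+\sum_{j\le k,\ x_j\notin J}\Big(x_j-c-\frac{\epsilon_k}2\tanh\mu x_j\Big).\end{aligned}\tag{15}$$

At a step with $R_{k+1}>R_k$, take the second choice of $J$. All its pool points have been queried, because $x_{k+1}$ is the unqueried point nearest to $M_k$. The left side of (15) is zero. Every earlier query outside $J$ lies to its left, so by (14) each term of the last sum is at most $-r+o_P(h)$, which is negative whp. As $2mM_0+\xi(J)=O_P(\sqrt N)$, we conclude that

$$M_k=c\le O_P(N^{-1/2})=o_P(h).$$

This proves (13).

To finish, enlarge $k_1=o(t)$ so that (13) holds for $k_1\le k\le\tau$. By symmetry, suppose $z\ge0$. Both endpoints start at $z+o_P(h)$, move monotonically and take steps of size $o_P(h)$. Applying (13) at the most recent move of each endpoint gives

$$R_k\le\max(z,-L_k)+o_P(h),\qquad -L_k\le\max(-z,R_k)+o_P(h).$$

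Since $R_k\ge z-o_P(h)$, it follows that $R_k=\max(z,-L_k)+o_P(h)$. We also know that $P(I_k)=k/T+o_P(h)$ and that $p$ is bounded below on compact sets. This identifies both endpoints for $k_1\le k\le\tau$. For $k<k_1$, both intervals lie within $o_P(h)$ of $z$.

Finally, $I(z,k/T)\subseteq[-K+1,K-1]$ for large $T$. Lemma 4(ii) then gives $|x_{\tau+1}|\le K$ whp, so $\tau=t$. □

### 4.4 Large Budgets

For a fixed number of initial examples, the limiting learning curve is a function of the limit $Z$ of the generating system.

**Theorem 2.** *Assume (1), with $m$ constant and $s>0$. Then*

$$M_t\to\Psi(I(Z,s))\quad\text{in probability}.$$

*As $s$ increases from $0$ to $s^*=P([-|Z|,|Z|])$, the limit moves strictly monotonically from $Z$ to $0$. For $s\ge s^*$, it equals the optimal boundary $0$.*

*Proof.* The convergence follows from Lemmas 4 and 5. Extending an interval to the left strictly lowers both conditional means, and extending it to the right strictly raises them. On symmetric intervals, $\Psi$ vanishes. □

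For growing $m$, we can also determine the fluctuations.

**Theorem 3.** *Assume (1), with $m\to\infty$ and $\theta\to\infty$. Then $M_t/\sqrt V$ converges in law to $\mathcal N(0,1)$, where*

$$V=\frac{2m+tv}{\big(2m(1+\lambda)+tv\big)^2}.\tag{16}$$

*Proof.* Put

$$N=2m+tv,\qquad H=2m(1+\lambda)+tv,\qquad S=2mM_0+\sum_{|X_i|\le h}(X_i-\gamma Y_i).$$

Then $H\asymp N=O(t)$. The first term of $S$ has law $\mathcal N(0,2m)$. The second is independent of it and is a sum of $T$ independent centered variables, bounded by $2h$, with total variance $tv\asymp th^2$. By Lindeberg's theorem, $S/\sqrt N$ is asymptotically standard normal. It remains to show that $M_t=S/H+o_P(N^{-1/2})$.

We first rule out unqueried points inside $I_k$. By Lemma 5, whp an endpoint moves at some step between $t/4$ and $t/2$. At that step, $M_k=o_P(h)$ by Lemmas 4 and 5, so the query is at distance of order $h$ from $M_k$. By Lemma 4(i), an unqueried point of $I_k$ would be at distance $o_P(h)$ and would have been preferred. Hence there is none, at that step or later. Whp, for $t/2\le k\le t$, the queries are exactly the pool points of $I_k$.

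By Lemma 5, we can let $\delta\to0$ so slowly that whp both endpoints move during the steps $(1-\delta)t\le k<t$. For $(1-\delta)t\le k\le t$, the endpoints are $\pm h+o_P(h)$. We claim that, uniformly in this range,

$$n_k(M_k-c_k)=S-c_k\big(H+o_P(N)\big)+o_P(\sqrt N).\tag{17}$$

**Case 1: $s=0$.** Apply (15) with $J=I_k$. The last sum is empty and $B=tv(1+o_P(1))$. Apply (F1) to deterministic intervals of length $o(h)$ around $\pm h$ that contain the endpoints whp. Together with $c_k=o_P(h)$, this gives

$$\xi(I_k)=\sum_{|X_i|\le h}X_i+o_P(h\sqrt t).$$

By (2), $\gamma\sum_{|X_i|\le h}Y_i=o_P(h\sqrt t)$. This proves (17).

**Case 2: $s>0$.** Here $N\asymp t$ and $\epsilon_k/2=\gamma+o_P(1)$. By symmetry and (F1), $\sum_{X_i\in I_k}Y_i=O_P(t|c_k|+\sqrt t)$. Thus (4) reads

$$n_k(M_k-c_k)=2m(M_0-c_k)+\sum_{X_i\in I_k}(X_i-c_k-\gamma Y_i)+o_P(t|c_k|+\sqrt t).$$

For a deterministic interval $[c-r,c+r]$, the sum has expectation

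$$\frac T2\sum_\pm\int_{-r}^r(u\mp\gamma)\,\varphi(u+c\mp\mu)\,du.$$

This vanishes at $c=0$ for every $r$. Its derivative in $c$ at $(c,r)=(0,h)$ is

$$-T\int_{-h}^h(u-\gamma)(u-\mu)\varphi(u-\mu)\,du=-tv.$$

Evaluated at $I_k$, the expression therefore equals $-c_k(tv+o_P(t))$. As in Case 1, (F1) shows that the centered sum is $\sum_{|X_i|\le h}(X_i-\gamma Y_i)+o_P(\sqrt t)$. Since $m=o(N)$, Eq. (17) follows.

Now let $k<t$ be the last step with $R_{k+1}>R_k$. By Lemma 4(iii), the left side of (17) is at least $-Ch\log T$. The assumptions $\theta\to\infty$ and $m=o(t)$ imply $t\gg T^{2/3}$, so $h\log T=o(h\sqrt t)=o(\sqrt N)$. Hence $c_k\le S/H+o_P(N^{-1/2})$.

That step moves the center by $O(\log T/T)=o(N^{-1/2})$, and later steps can only move it to the left. So $c_t\le S/H+o_P(N^{-1/2})$. The last move of the left endpoint gives the reverse inequality. Finally, (17) at $k=t$ yields $M_t-c_t=o_P(\sqrt N/t)=o_P(N^{-1/2})$. □

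## 5 Consequences for the Performance of Uncertainty Sampling

### 5.1 A Lower Bound Against Random Sampling

Let $M_t^{\rm rand}$ be the boundary after $t$ randomly chosen queries. Given the class counts, it is centered normal with variance $\frac14(1/n_t^++1/n_t^-)$. Hence $t\,\mathbb E(M_t^{\rm rand})^2\to1$ under (1).

Let $v_s$ be the variance of $\mathcal N(\mu,1)$ conditioned on $[-h_s,h_s]$, with $v_0=0$. If $f$ and $\gamma_s$ denote the conditional density and mean for $s>0$, integration by parts gives

$$v_s=1-(h_s-\gamma_s)f(h_s)-(h_s+\gamma_s)f(-h_s)<1.$$

**Theorem 4.** *For every $\mu>0$ and all sequences $m,t,T$ satisfying (1),*

$$\liminf_{T\to\infty}\frac{\mathbb E M_t^2}{\mathbb E(M_t^{\rm rand})^2}\ \ge\ \frac1{v_s}\ >\ 1,$$

*where $1/v_0=\infty$.*

*Proof.* By passing to subsequences, it suffices to treat three cases.

**Case 1: $m$ is constant.** With positive probability, both initial means exceed $h_s$, and then so does $Z$. On this event, the limit in Theorem 1(a) or Theorem 2 is nonzero. Thus $\liminf\mathbb EM_t^2>0$, and the ratio diverges.

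**Case 2: $m\to\infty$ and $\theta$ is bounded.** A normal law has unbounded support, so Theorem 1(c) gives $\liminf\Pr(\sqrt{2m}\,|M_t|\ge1)>0$. The ratio is at least of order $t/m$ and diverges.

**Case 3: $m\to\infty$ and $\theta\to\infty$.** Theorem 3 and Fatou's lemma give $\liminf\mathbb EM_t^2/V\ge1$. If $s>0$, then $tV\to1/v_s$. If $s=0$, then

$$tV\ge\frac{t}{(1+\lambda)^2(2m+tv)}\to\infty.\qquad\square$$

For $m\to\infty$ and $s>0$, Theorem 3 shows that $1/v_s$ is exactly the ratio of the asymptotic variances. A label chosen by uncertainty sampling is then worth $v_s$ random labels, and $v_s\sim s^2/(12\varphi(\mu)^2)$ as $s\to0$.

### 5.2 Sharpness of the Budget Scale

Theorem 1 shows that the two systems have the same limit law when $\theta\to0$. This is consistent with the simulations in [8], where $m=3$ and $T=25{,}000$, so that $500$ queries correspond to $\theta\approx0.035$.

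The scale $T/\sqrt m$ cannot be raised. For constant $m$ and any $s>0$, Theorem 2 gives $|\Psi(I(Z,s))|<|Z|$ whenever $Z\ne0$, so the limit laws differ.

For $m\to\infty$ and $\theta\to\infty$, pass to a subsequence on which $tv/(2m)\to x\in[0,\infty]$. By Theorem 3, $\sqrt{2m}\,M_t$ has a centered normal limit with variance

$$w(x)=\frac{1+x}{(1+\lambda+x)^2},\qquad w(\infty)=0.\tag{18}$$

The inequality $e^\lambda>1+\lambda$ gives $w(0)<g(\lambda)^2<V_0$. Thus the two systems differ if $x\in\{0,\infty\}$. If $0<x<\infty$, multiply $t$ by a factor that tends to zero slowly enough to preserve (1) and $\theta\to\infty$. This leads to $x=0$. In every case, the limit laws differ at some budget not exceeding $t$.

### 5.3 More Labels Can Hurt

Take $m=\lfloor\sqrt T\rfloor$. Theorem 1, Theorem 3 and Eq. (2) give the following learning curve.

| Budget | Variance of the limit law of $\sqrt{2m}\,M_t$ |
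|---|---|
| $T^{1/2}\ll t\ll T^{3/4}$ | $V_0$ |
| $T^{3/4}\ll t\ll T^{5/6}$ | $1/(1+\lambda)^2$ |
| $t\sim(24\varphi(\mu)^2x)^{1/3}\,T^{5/6}$, $x>0$ | $w(x)$ |
| $t\gg T^{5/6}$, subject to (1) | $0$ |

The derivative of $w$ has the sign of $\lambda-1-x$. Hence $w$ has an increasing part exactly when the mixture is bimodal. In that case it rises from $1/(1+\lambda)^2$ to $1/(4\lambda)$ before it decays. Going from the second row to the peak multiplies the number of labels by a diverging factor, yet it multiplies the asymptotic variance by

$$\frac{(1+\lambda)^2}{4\lambda}>1.$$

This factor can be made arbitrarily large by fixing a large class separation. For means $\pm3$ and unit variance, the curve passes through approximately $0.017$, $0.010$ and $0.028$, in this order.

## 6 Conclusions

For two balanced Gaussians of equal variance and budgets much larger than the initial sample, a finite pool reproduces the generating system of Penzel *et al.* when $t\ll T/\sqrt m$. Beyond this scale, the queries exhaust an interval, and its growth draws the estimate towards the optimal boundary. This correction never makes up for the sampling bias in the range we consider. As long as a fixed fraction of the pool stays unlabeled, random sampling has an asymptotically smaller mean squared error. The known risk of sampling bias in active learning [2] thus takes an exact quantitative form here.

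Our results are asymptotic and specific to the class-mean classifier on the line. They do not cover budgets comparable to $m$. When $m\to\infty$ and $t\sqrt m/T$ has a finite positive limit, we prove the lower bound but do not identify the limit law.
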